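\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathcal{Q}_{m,L}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Asymptotic Optimality of the Heavy Ball Method among\\
Finite Precision Methods with Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On quadratic functions of $n$ variables, Polyak's heavy ball method is known
to have the best worst-case asymptotic rate among linear methods with constant
or periodic coefficients. We extend this result to deterministic methods which
may be nonlinear, discontinuous and time-varying. If such a method is scale
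invariant, tolerates a small relative error in its data, and stores $o(n^2)$
bits in addition to the iterate, then its worst-case root-convergence factor
is at least that of the heavy ball method, less $o(1)$. The memory condition
is sharp: for every $c>0$, a strictly better rate is attained with $cn^2$
bits.
\end{abstract}

\section{Introduction}

A first order method for the problem $\min_x f(x)$ builds each iterate from
the current gradient and from what it has retained about earlier iterations.
We ask how fast such a method can converge on the class $\Q$ of functions
\[
 f(x)=\tfrac12(x-x^*)^T\Delta(x-x^*)+f_0,\qquad x\in\R^n,\quad
 mI\le\Delta\le LI,
\]
where $0<m<L$. Speed is measured by the root-convergence factor, or
$R$-factor, $\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}$; see~\cite{OR}. With its
optimal tuning, the heavy ball method~\cite{Polyak}
\[
 x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1})
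\]
has the worst-case $R$-factor
\[
 \rho^*\triangleq\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
 \kappa\triangleq\frac Lm .
\]

The classical lower bounds involving $\rho^*$~\cite{Nemirovsky,Nesterov} apply
only while the number of iterations is smaller than $n$. They therefore say
nothing about the $R$-factor in a fixed dimension. Ugrinovskii, Petersen and
Shames~\cite[Theorem~1]{UPS} used a gain margin argument to prove that the
worst-case $R$-factor is at least $\rho^*$ for each convergent method
\begin{equation}\label{eq:lin}
 x_{t+1}=x_t+\sum_{j=0}^{k-1}\beta_j(x_{t-j}-x_{t-j-1})
 -\sum_{j=0}^{l}\alpha_j\nabla f(y_{t-j}),\qquad
 y_t=\sum_{i=0}^{k-l}\gamma_ix_{t-i},
\end{equation}
whose coefficients are constants with $\sum\alpha_j\ne0$ and $\sum\gamma_i=1$.
Wu, Chen, Jovanovi\'c and Georgiou~\cite{WCJG} obtained the same bound for
periodic coefficients. Earlier dimension-independent bounds~\cite{ASS,AS} also
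concern linear iterations whose coefficients do not react to the trajectory.
Fixed-dimension lower bounds are available for particular adaptive methods,
such as conjugate gradients with a nonstandard start~\cite{Powell} and the
Barzilai--Borwein method~\cite{YY}.

There are two obstacles to a bound for general methods. In exact arithmetic,
the conjugate gradient method terminates after $n$ steps while storing only a
few vectors. Even in finite precision, a method with room for an $n\times n$
matrix can estimate $\Delta$ and then take Newton steps. A general theorem
must therefore limit both precision and memory.

In this paper we show that these limits are enough. We consider an arbitrary
deterministic rule which updates the iterate by increments and has no preferred
scale. It need not be linear, continuous or stationary, and its steps need not
lie in the span of the gradients. Its data are subject to a relative error
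$\delta>0$. Theorem~\ref{T1} shows that if it stores about $\M$ bits, then its
worst-case $R$-factor on $\Q$ is at least
\[
 \rho^*-O\big((\M/n^2)^{1/3}\big).
\]
For a method storing a fixed number of vectors, the correction tends to zero
even when $\delta=e^{-o(n)}$. The theorem of~\cite{UPS} follows, in exact
arithmetic and for every $n$ (Corollary~\ref{C1}). Theorem~\ref{T2} gives a
converse. Together, the two theorems show that $\rho^*$ is the limiting optimal
rate \emph{if and only if} the memory is $o(n^2)$ (Corollary~\ref{C2}).

The role of memory in first order optimization was raised in~\cite{WS}. Lower
bounds are known for nonsmooth convex functions~\cite{MSSV} and for regression
from a stream of independent samples~\cite{SSV,OAI}. In our problem the method
may interrogate a single quadratic function indefinitely, and the aim is to
identify the exact constant $\rho^*$.

Our proof uses several known ideas. Cutting a computation into blocks and
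taking a union bound over memory states goes back to Borodin and
Cook~\cite{BC}. The behaviour of a Wishart matrix under adaptive queries was
used for lower bounds by Braverman, Hazan, Simchowitz and
Woodworth~\cite{BHSW}, and the rate of conjugate gradients on such matrices was
studied in~\cite{DT}. We add a negative moment estimate which has the sharp
rate and is strong enough to withstand the union bound. We then construct a
resisting oracle, in the sense of~\cite{NY}, which joins infinitely many blocks
without changing the Hessian.

\section{A lower bound on the convergence rate of methods with limited memory}

We first specify the methods. In addition to the iterate $x_t\in\R^n$, a method
$\I$ has $N\ge0$ real registers $v_t\in\R^N$ and a discrete state
$s_t\in\mathcal S$, where $|\mathcal S|\le2^B$. Its real data at time $t$ are
\[
 z_t=(\nabla f(x_t),v_t)\in\R^{n+N}.
\]
It acts on a \emph{reading} $\hat z_t$ of these data:
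\begin{gather}
 x_{t+1}=x_t+\Phi_t(\hat z_t,s_t),\qquad
 v_{t+1}=\Psi_t(\hat z_t,s_t),\qquad
 s_{t+1}=\Sigma_t(\hat z_t,s_t),\label{eq:method}\\
 \|\hat z_t-z_t\|\le\delta\|z_t\|.\label{eq:err}
\end{gather}
Here $\delta\in(0,1]$, and $\|\cdot\|$ is the Euclidean norm or the induced
matrix norm. The initial state $(x_0,v_0,s_0)$ is chosen by the designer. In
control terms, (\ref{eq:method}) keeps the integrator plant of~\cite{UPS} and
replaces the linear compensator with a general one. Condition~(\ref{eq:err})
models rounding of the data with a common exponent.

\begin{definition}\label{D1}
The worst-case $R$-factor of $\I$ at precision $\delta$ is
\[
 r_\delta(\I)=\sup\ \limsup_{t\to\infty}\|x_t-x^*\|^{1/t},
\]
where the supremum is over all $f\in\Q$ and all readings
satisfying~(\ref{eq:err}). The memory of $\I$ at this precision is
\[
 \M=B+4(n+N)\ln(16\kappa/\delta).
\]
\end{definition}

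Thus each real number is charged a constant multiple of $\ln(16\kappa/\delta)$
bits, and the iterate is not charged at all. We do not assume convergence. If
$x_t\not\to x^*$, the upper limit in the definition is at least~$1$.

\begin{assumption}\label{A1}
The maps $\Phi_t,\Psi_t,\Sigma_t$ are Borel measurable, and for all $t,z,s$,
\[
 \Phi_t(2z,s)=2\Phi_t(z,s),\qquad \Psi_t(2z,s)=2\Psi_t(z,s),\qquad
 \Sigma_t(2z,s)=\Sigma_t(z,s).
\]
\end{assumption}

The assumption prevents the exponent of $z_t$ from serving as uncharged
storage. For the same reason, the maps cannot read the digits of $x_t$. The
usual methods meet both requirements. Conjugate gradient and Barzilai--Borwein
methods need $N=O(n)$ registers, while limited memory BFGS and Anderson
acceleration with window $k$ need $N=O(kn)$. Restarts, arbitrary schedules and
stored preconditioners are allowed. So are line searches, since on a quadratic
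function differences of function values are determined by steps and gradients.

The following lemma places the methods~(\ref{eq:lin}) in this setting. Let
$\bar\rho$ be the supremum over $\Q$ of the spectral radius of the linear
recursion~(\ref{eq:lin}). For a convergent method this is its worst-case
$R$-factor in exact arithmetic. Diagonalizing $\Delta$ shows that $\bar\rho$
does not depend on $n$.

\begin{lemma}\label{L1}
On $\Q$, the method~(\ref{eq:lin}) has a realization $\I$ of the
form~(\ref{eq:method}) which satisfies Assumption~\ref{A1}, with $N=2kn$ and
$B=0$. For each $\rho>\bar\rho$ there is $\delta_0>0$ such that
$r_\delta(\I)\le\rho$ for all $\delta\le\delta_0$ and all $n$.
\end{lemma}

\emph{Proof: }
The gradient is affine and $\sum\gamma_i=1$, so
$\nabla f(y_t)=\sum_i\gamma_i\nabla f(x_{t-i})$. Storing the last $k$ steps and
the $k$ preceding gradients in $v_t$ gives a realization with linear maps. The
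vector $X_t=(x_t-x^*,v_t)$ satisfies
\[
 \|X_{t+1}-AX_t\|\le C_1\delta\|X_t\|,
\]
where $A$ is the error-free transition matrix and $C_1$ is independent of $n$
and $f$. The matrix $A$ is orthogonally similar to a direct sum of matrices
$A(\lambda)$ of order $2k+1$, one for each eigenvalue $\lambda$ of $\Delta$.
These depend continuously on $\lambda$. Their spectral radii are at most
$\bar\rho$, because after $k$ error-free steps the registers agree with the
iterates and~(\ref{eq:lin}) holds.

Fix $\rho'\in(\bar\rho,\rho)$. Cauchy's formula on the circle of radius $\rho'$
and compactness of $[m,L]$ give $\|A^t\|\le C_2(\rho')^t$, with $C_2$
independent of $n$ and $f$. The norm $|X|=\sup_{t\ge0}(\rho')^{-t}\|A^tX\|$
lies between $\|X\|$ and $C_2\|X\|$. Hence
$|X_{t+1}|\le(\rho'+C_1C_2\delta)|X_t|$, which proves the claim.
\hfill$\Box$

\medskip
We can now state the main result.

\begin{theorem}\label{T1}
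Let $\I$ be a method~(\ref{eq:method}) satisfying Assumption~\ref{A1}, and put
$\mu=\M/n^2$. For every $\varepsilon$ with $64\mu\le\varepsilon\le1/2$,
\begin{equation}\label{eq:main}
 r_\delta(\I)\ge(\rho^*)^{1+\varepsilon}
 \exp\big(-5\sqrt{\mu/\varepsilon}\,\big).
\end{equation}
In particular, if $\mu\le1/512$, then
\begin{equation}\label{eq:main2}
 r_\delta(\I)\ge\rho^*\big(e^{-5}\rho^*\big)^{\mu^{1/3}}.
\end{equation}
Both bounds remain true if the initial state $(x_0,v_0,s_0)$ is allowed to be
an arbitrary function of $\Delta$.
\end{theorem}

The last statement covers any preconditioner that fits in the memory, however
costly it is to compute. The constants in~(\ref{eq:main}) do not depend on
$\kappa$. For instance, taking $\varepsilon=1/2$ shows that when $\mu\le1/128$,
the worst-case number of iterations per digit of accuracy is at least a
constant multiple of $\min\{1/\ln(1/\rho^*),\,n/\sqrt{\M}\}$.

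The proof rests on the next lemma, which is proved in the Appendix. We write
$\operatorname{cond}W$ for the ratio of the extreme eigenvalues of a positive
definite matrix $W$.

\begin{lemma}\label{L2}
Let $W=G^TG$, where $G$ is a $\nu\times n$ matrix of independent standard
normal variables and $\nu\ge n$. Let $T\ge1$ be an integer and $p\ge2$ an even
integer with $T+p+3<n$, and put
\begin{equation}\label{eq:varrho}
 \varrho=\Big(\frac{n-T-p-3}{\nu-T+p}\Big)^{1/2}.
\end{equation}
Fix $b\in\R^n\setminus\{0\}$. Let $u_1,\dots,u_T\in\R^n$ be such that each
$u_i$ is a Borel function of $Wu_1,\dots,Wu_{i-1}$, and let
\[
 d_i=\min\big\{\|b+Wx\|:\ x\in\operatorname{span}(u_1,\dots,u_i)\big\}.
\]
Then
\[
 \E\big(d_i\sqrt{\operatorname{cond}W}\,\big)^{-p}\le(\varrho^i\|b\|)^{-p},
 \qquad 0\le i\le T.
\]
\end{lemma}

We also use the standard volume bound: in any $d$-dimensional normed space, the
unit ball contains an $h$-net of itself with at most $(1+2/h)^d$ points.

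\medskip
\emph{Proof of Theorem~\ref{T1}: }
Put $\eta=\sqrt{\mu/\varepsilon}\le1/8$ and $h=\delta/8$. Since $\M\ge11n$, we
have $\eta^2\ge22/n$, and so $n\ge1408$. Let
\[
 T=\lceil\varepsilon n/2\rceil,\qquad p=2\lceil\eta n/2\rceil,\qquad
 \nu=\big\lceil(\sqrt n+2)^2/(\rho^*)^2\big\rceil .
\]
Then $T+p+3\le n/4+n/8+6\le n/2$. Define $\varrho\in(0,1)$
by~(\ref{eq:varrho}).

\smallskip
\emph{Step 1: a finite set of starting data.}
Take an $h$-net of the unit ball of $\R^n$, and move each of its points of norm
less than $h$ to a nearest point of norm $h$. The resulting set $\mathcal G$
consists of vectors of norm at least $h$, and every point of the unit ball is
within $2h$ of it. Let $\mathcal V$ be an $h^2$-net of the unit ball of $\R^N$.
The nets can be chosen so that $\mathcal Z=\mathcal G\times\mathcal V$
satisfies
\begin{equation}\label{eq:net}
 |\mathcal Z|\le(3/h)^n(3/h^2)^N\le(2/h)^{2(n+N)}.
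\end{equation}

Given a positive definite $\Delta$, a time $\tau$, data $z^0=(g^0,v^0)$ with
$g^0\ne0$, and $s^0\in\mathcal S$, define the \emph{error-free run}
$z^i=(g^i,v^i)$, $s^i$ by
\[
 g^{i+1}=g^i+\Delta\Phi_{\tau+i}(z^i,s^i),\qquad
 v^{i+1}=\Psi_{\tau+i}(z^i,s^i),\qquad
 s^{i+1}=\Sigma_{\tau+i}(z^i,s^i).
\]
Its progress is
\[
 \ell(\Delta,\tau,z^0,s^0)=\max_{0\le i<T}\ln\frac{\|g^0\|}{\|g^i\|}
 \in[0,\infty].
\]
By Assumption~\ref{A1}, $\ell$ does not change when $z^0$ is multiplied by an
integer power of $2$. For $a=0,1,\dots$, let
\[
 \Gamma_a(\Delta)=\max\big\{\ell(\Delta,\tau,z,s):\
 aT\le\tau<(a+1)T,\ z\in\mathcal Z,\ s\in\mathcal S\big\}.
\]

\smallskip
\emph{Step 2: choice of the Hessian.}
Let $W$ be as in Lemma~\ref{L2} and set $\Delta=LW/(\sqrt\nu+\sqrt n+2)^2$.
By~\cite[Theorem~II.13]{DS}, all singular values of $G$ lie in
$[\sqrt\nu-\sqrt n-2,\ \sqrt\nu+\sqrt n+2]$ with probability at least
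$1-2e^{-2}>1/2$. We have $(\sqrt n+2)/\sqrt\nu\le\rho^*$ and
$(1-\rho^*)/(1+\rho^*)=\kappa^{-1/2}$. Hence the event
$\mathcal E=\{mI\le\Delta\le LI\}$ has probability greater than $1/2$.

Fix $\tau,z^0,s^0$. The steps $u_{i+1}=\Phi_{\tau+i}(z^i,s^i)$ of the
error-free run satisfy the hypothesis of Lemma~\ref{L2}. With $b=g^0$, we have
$\|g^i\|\ge d_i$. Since $\operatorname{cond}W\le\kappa$ on $\mathcal E$,
\[
 \E\big[(\|g^0\|/\|g^i\|)^p\mid\mathcal E\big]
 \le2\kappa^{p/2}\varrho^{-pT},\qquad 0\le i<T.
\]
The variable $e^{p\Gamma_a}$ is a maximum of at most $T^2|\mathcal Z|2^B$ such
terms. Bounding the maximum by the sum and using Jensen's inequality, we obtain
\[
 \E[\Gamma_a\mid\mathcal E]\le\bar\Gamma\triangleq
 T\ln\frac1\varrho+\frac12\ln\kappa+\frac1p\ln\big(2T^2|\mathcal Z|2^B\big)
 \qquad\text{for all }a.
\]
The $\Gamma_a$ are nonnegative. By Fatou's lemma, there is a matrix $\Delta$
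with $mI\le\Delta\le LI$ for which all $\Gamma_a$ are finite and
\begin{equation}\label{eq:fatou}
 \liminf_{A\to\infty}\frac1A\sum_{a<A}\Gamma_a(\Delta)\le\bar\Gamma .
\end{equation}
This matrix is fixed from now on. Its choice did not involve the initial state,
which may therefore depend on it.

\smallskip
\emph{Step 3: choice of the readings.}
The gradient of the final function will be $\Delta x-w$. We construct the
readings in phases $j=0,1,\dots$. Phase $j$ starts at time $t_j$, has a scale
$\sigma_j$ which is an integer power of $2$, and uses a provisional value $w_j$
of $w$. Set $t_0=0$ and $w_{-1}=\Delta x_0$, and take $\sigma_0\ge\|v_0\|$. At
the start of each phase we will have
\begin{equation}\label{eq:start}
 \|(\Delta x_{t_j}-w_{j-1},\,v_{t_j})\|\le\sigma_j .
\end{equation}
We can therefore choose $\zeta_j=(\bar g_j,\bar v_j)\in\mathcal Z$ with
\[
 \|\Delta x_{t_j}-w_{j-1}-\sigma_j\bar g_j\|\le2h\sigma_j,\qquad
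 \|v_{t_j}-\sigma_j\bar v_j\|\le h^2\sigma_j .
\]
Put $w_j=\Delta x_{t_j}-\sigma_j\bar g_j$, so that
$\|w_j-w_{j-1}\|\le2h\sigma_j$. Supply the method with the readings
\[
 \hat z_{t_j}=\sigma_j\zeta_j,\qquad
 \hat z_t=(\Delta x_t-w_j,\,v_t)\quad\text{for } t_j<t<t_{j+1}.
\]

To define the end of the phase, let
$\ell_j=\ell(\Delta,t_j,\zeta_j,s_{t_j})<\infty$, and let $\sigma_{j+1}$ be
the integer power of $2$ satisfying
\begin{equation}\label{eq:scale}
 \tfrac12h\sigma_je^{-\ell_j}<\sigma_{j+1}\le h\sigma_je^{-\ell_j}.
\end{equation}
Let $t_{j+1}$ be the first time $t\ge t_j+T$ at which
$\|(\Delta x_t-w_j,v_t)\|\le\sigma_{j+1}$. This ensures~(\ref{eq:start}) for
the next phase. If there is no such time, then $t_{j+1}=\infty$ and phase $j$
is the last.

The first $T$ readings of phase $j$ form the error-free run from
$\sigma_j\zeta_j$. Their gradient components therefore have norm at least
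$h\sigma_je^{-\ell_j}$. The later readings have norm greater than
$\sigma_{j+1}$ by the definition of $t_{j+1}$. Thus
\begin{equation}\label{eq:floor}
 \|\hat z_t\|\ge\sigma_{j+1}\qquad\text{for } t_j\le t<t_{j+1}.
\end{equation}

\smallskip
\emph{Step 4: all readings are admissible for a single function.}
If there are infinitely many phases, let $w=\lim w_j$. The limit exists because
$\sigma_{j+1}\le h\sigma_j$. If phase $j'$ is the last, let $w$ be any vector
with $\|w-w_{j'}\|\le2h\sigma_{j'+1}$. In both cases, for every phase $j$,
\begin{equation}\label{eq:w}
 \|w-w_j\|\le\frac{2h\sigma_{j+1}}{1-h}\le3h\sigma_{j+1}.
\end{equation}
Let $f\in\Q$ have Hessian $\Delta$ and minimizer $x^*=\Delta^{-1}w$. The true
data are $z_t=(\Delta x_t-w,v_t)$.

By~(\ref{eq:floor}) and~(\ref{eq:w}), the error in the gradient component of
$\hat z_t$ is at most $3h\|\hat z_t\|$. The register component is exact unless
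$t=t_j$, when its error is at most $h^2\sigma_j\le h\|\hat z_{t_j}\|$. Hence
$\|\hat z_t-z_t\|\le4h\|\hat z_t\|$, and
\[
 \|\hat z_t-z_t\|\le\frac{4h}{1-4h}\|z_t\|\le\delta\|z_t\| .
\]
So $\{x_t\}$ is a trajectory of (\ref{eq:method}), (\ref{eq:err}) for $f$.

If there is a last phase, the same sequence $\{x_t\}$ is a trajectory for two
functions with different minimizers. It cannot converge to both, so
$r_\delta(\I)\ge1$ and~(\ref{eq:main}) holds. We may thus assume that there are
infinitely many phases.

\smallskip
\emph{Step 5: the rate.}
By~(\ref{eq:w}),
\[
 L\|x_{t_j}-x^*\|\ge\|\Delta x_{t_j}-w\|\ge h\sigma_j-3h\sigma_{j+1}
 \ge h\sigma_j/2 .
\]
Given $A\ge1$, let $j$ be the first index with $t_j\ge AT$. Each interval
$[aT,(a+1)T)$ contains at most one starting time $t_i$, and for that phase
$\ell_i\le\Gamma_a$. It follows from~(\ref{eq:scale}) that
\[
 \frac{\ln\|x_{t_j}-x^*\|}{t_j}\ge\frac1{t_j}\ln\frac{h\sigma_0}{2L}
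 -\frac1{AT}\sum_{a<A}\Big(\Gamma_a+\ln\frac2h\Big).
\]
Let $A\to\infty$ along a sequence attaining the lower limit
in~(\ref{eq:fatou}). This gives
\begin{equation}\label{eq:rate}
 \ln\frac1{r_\delta(\I)}\le\frac{\bar\Gamma+\ln(2/h)}{T}
 \le\ln\frac1\varrho+\frac{\M}{pT}\le\ln\frac1\varrho+2\eta .
\end{equation}
The second inequality uses~(\ref{eq:net}), $2/h=16/\delta$, $p\le n$ and
$2T^2\le16^n$. The third uses $\M=\varepsilon\eta^2n^2$ and
$pT\ge\varepsilon\eta n^2/2$.

It remains to compare $\varrho$ with $\rho^*$. Since
$(\rho^*)^2\nu\le n+4\sqrt n+5$,
\[
 \Big(\frac{\rho^*}{\varrho}\Big)^2\le
 1+\frac{(1-(\rho^*)^2)T+2p+4\sqrt n+8}{n-T-p-3}.
\]
The denominator is at least $n/2$, and $1-(\rho^*)^2\le2\ln(1/\rho^*)$. With
$T\le\varepsilon n/2+1$ and $p\le\eta n+2$, we obtain
\[
 \ln\frac{\rho^*}{\varrho}\le
 \varepsilon\ln\frac1{\rho^*}+2\eta+\frac4{\sqrt n}+\frac{13}n
 \le\varepsilon\ln\frac1{\rho^*}+3\eta,
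\]
where the last inequality follows from $22/n\le\eta^2\le\eta/8$. Together
with~(\ref{eq:rate}), this proves~(\ref{eq:main}). Taking
$\varepsilon=\mu^{1/3}$ gives~(\ref{eq:main2}).
\hfill$\Box$

\medskip
The correction factor in~(\ref{eq:main2}) can be removed in two situations. The
first is the theorem of~\cite{UPS}. The second gives the same inequality for
general methods at a fixed precision.

\begin{corollary}\label{C1}
(a) Every method~(\ref{eq:lin}) satisfies $\bar\rho\ge\rho^*$, in every
dimension.

(b) For each $\kappa>1$ and $\delta\in(0,1]$ there is $c>0$ such that
$r_\delta(\I)>\rho^*$ for every $n$ and every method~(\ref{eq:method}) which
satisfies Assumption~\ref{A1} and has $\M\le cn^2$.
\end{corollary}

\emph{Proof: }
(a) Take $\rho>\bar\rho$ and fix $\delta$ as in Lemma~\ref{L1}. Then $\M=O(n)$,
so letting $n\to\infty$ in~(\ref{eq:main2}) gives $\rho\ge\rho^*$. The claim
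follows since $\bar\rho$ does not depend on $n$.

(b) We use part of the error allowance to widen the spectrum. Put
$\delta'=\delta/3$ and $L'=(1+\delta')L$. Given
$\tilde f\in\mathcal Q^n_{m,L'}$, define $f\in\Q$ by keeping the minimizer and
lowering to $L$ those eigenvalues of the Hessian which exceed $L$. Then
$\|\nabla\tilde f(x)-\nabla f(x)\|\le\delta'\|\nabla f(x)\|$ for all $x$. Since
$\delta'+\delta'(1+\delta')\le\delta$, readings admissible for $\tilde f$ at
precision $\delta'$ are admissible for $f$ at precision $\delta$. Now
apply~(\ref{eq:main2}) with $L',\delta'$ in place of $L,\delta$. This
replacement at most doubles $\M$ and strictly increases $\rho^*$, so the
resulting bound exceeds the original $\rho^*$ when $\M/n^2$ is small enough.
\hfill$\Box$

\section{Sharpness of the memory condition}

We now show that an arbitrarily small fraction of the memory needed for the
Hessian suffices to improve on $\rho^*$. A low rank preconditioner opens a gap
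in the spectrum, and a polynomial iteration exploits the gap. The benefit of a
spectral gap is well known; e.g., see~\cite{GSDTP}. The point here is that a
gap can be created for every $f\in\Q$ within the memory budget.

\begin{theorem}\label{T2}
For every $c>0$ there are $\rho_1<\rho^*$, $\delta_0>0$ and an integer $K$,
depending only on $c,m,L$, with the following property. For all sufficiently
large $n$, there is a method~(\ref{eq:method}) satisfying Assumption~\ref{A1},
with $N=Kn$, $B\le cn^2$ and an initial state independent of $f$, such that
$r_\delta(\I)\le\rho_1$ for all $\delta\le\delta_0$.
\end{theorem}

\emph{Proof: }
\emph{Step 1: polynomials.}
Put $a=\ln(1/\rho^*)$ and $y(\lambda)=(L+m-2\lambda)/(L-m)$. Then $y$ maps
$[m,L]$ onto $[-1,1]$, and $y(0)=\cosh a$. Let $J$ be a large integer, let
$C_J$ be the Chebyshev polynomial of the first kind of degree $J$, and let
$R(y)=(y^2-1)C_J'(y)/J$. Thus
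\[
 R(\cos\theta)=-\sin\theta\sin J\theta,\qquad R(\cosh a)=\sinh a\sinh Ja .
\]
For $1\le j<J$, put $y_j=\cos(j\pi/J)$ and
\[
 P_j(y)=C_J(y)+J^{-5}\frac{R(y)}{y-y_j},\qquad
 E_j=\{y\in[-1,1]:|y-y_j|\ge J^{-2}\}.
\]
Since $R(y_j)=0$, $P_j$ is a polynomial of degree at most $J$. For
$\cos\theta\in E_j$,
\[
 |P_j(\cos\theta)|\le|\cos J\theta|+J^{-3}|\sin J\theta|\le1+\tfrac12J^{-6}.
\]

On $[-1,1]$, Markov's inequality gives $|R'|\le(J+1)^2$. Hence $|P_j|\le2$ and
$|P_j'|\le2J^2$ there. For large $J$, the extremal growth property of Chebyshev
polynomials then gives $|P_j'(y)|\le2J^2C_J(1+J^{-9})\le3J^2$ for
$|y|\le1+J^{-9}$. Consequently, $\tilde P_j=P_j/(1+J^{-6})$ has modulus at most
$1$ at all real points within $J^{-9}$ of $E_j$. On the other hand,
\[
 P_j(\cosh a)\ge(1+c_0J^{-5})\cosh Ja,\qquad
 c_0=\frac{\sinh a\tanh a}{1+\cosh a}>0 .
\]
For $J>1/c_0$ there is therefore $a'>a$ with
$\tilde P_j(\cosh a)\ge\cosh Ja'$ for all $j$.

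Put $h=(L-m)J^{-9}/(4L)$. Fix $J$ so large that the preceding statements hold
and
\begin{equation}\label{eq:J}
 \frac{\log_2(1+2/h)}{J-1}\le\frac c2 .
\end{equation}
Fix $\rho_1\in(e^{-a'},\rho^*)$, and choose a multiple $K$ of $J$ such that
\begin{equation}\label{eq:K}
 2\sqrt\kappa\,e^{-Ka'}\le\tfrac14\rho_1^{K+1}.
\end{equation}
The polynomials
\[
 q_j(\lambda)=\frac{C_{K/J}\big(\tilde P_j(y(\lambda))\big)}
 {C_{K/J}\big(\tilde P_j(\cosh a)\big)}
\]
have degree at most $K$ and satisfy $q_j(0)=1$. Moreover,
$|q_j(\lambda)|\le2e^{-Ka'}$ whenever $\lambda$ is real and $y(\lambda)$ is
within $J^{-9}$ of $E_j$.

\smallskip
\emph{Step 2: preconditioners.}
Let $k=\lfloor n/(J-1)\rfloor$. Let $\mathcal Y$ be an $h$-net, with at most
$(1+2/h)^{nk}$ points, of the unit ball of $\R^{n\times k}$ in the induced
norm. A \emph{candidate} is a pair $(j,H)$ with $1\le j<J$ and $H=I-YY^T$,
$Y\in\mathcal Y$. By~(\ref{eq:J}), a candidate can be stored in at most $cn^2$
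bits when $n$ is large. We claim that for each $f\in\Q$ some candidate
satisfies
\begin{equation}\label{eq:good}
 \|q_j(\Delta H)\|\le\tfrac14\rho_1^{K+1}.
\end{equation}

The points $\cos(j\pi/J)$, $0\le j\le J$, are at least $2J^{-2}$ apart. Hence
the sets $[-1,1]\setminus E_j$ are disjoint, and none contains $y(m)=1$. For
some $j$, at most $k$ eigenvalues $\lambda_i$ of $\Delta$, counted with
multiplicity, have $y(\lambda_i)\notin E_j$. Let $e_i$ be corresponding
orthonormal eigenvectors. Let $Y_0\in\R^{n\times k}$ have the columns
$(1-m/\lambda_i)^{1/2}e_i$, padded with zero columns.

The matrix $\Delta^{1/2}(I-Y_0Y_0^T)\Delta^{1/2}$ is obtained from $\Delta$ by
replacing these eigenvalues with $m$, so $y$ maps its spectrum into $E_j$.
Choose $Y\in\mathcal Y$ with $\|Y-Y_0\|\le h$. The symmetric matrix
$\Delta^{1/2}H\Delta^{1/2}$ differs from the preceding one by at most $2Lh$.
Thus $y$ maps its spectrum to within $J^{-9}$ of $E_j$. Since
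\[
 q_j(\Delta H)=\Delta^{1/2}q_j(\Delta^{1/2}H\Delta^{1/2})\Delta^{-1/2},
\]
inequality~(\ref{eq:good}) follows from~(\ref{eq:K}).

\smallskip
\emph{Step 3: the method.}
The discrete state holds a candidate $(j,H)$. As $q_j(0)=1$, there are
constants $c_{ji}$ such that
\[
 q_j(\lambda)=(1-\lambda)^{K-1}-\lambda\sum_{i=0}^{K-1}c_{ji}(1-\lambda)^i .
\]
The method works in cycles of $K+1$ iterations, each begun with zero registers.
Let $g_0,\dots,g_K$ be the gradients in a cycle. The first $K$ of them are
stored as they arrive. At positions $i=0,\dots,K-2$ the step is $-Hg_i$, and at
position $K-1$ it is $-H\sum_ic_{ji}g_i$. At position $K$ the method does not
move. It tests whether
\[
 \|g_K\|\le\tfrac12\rho_1^{K+1}\|g_0\|,
\]
passes to the next candidate in a fixed cyclic order if the test fails, and
clears the registers. All these operations are applied to the readings, and
they satisfy Assumption~\ref{A1}.

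Without errors, $g_i=(I-\Delta H)^ig_0$ for $i<K$, and $g_K=q_j(\Delta H)g_0$.
A cycle consists of a fixed number of linear operations whose norms are bounded
independently of $n$, $f$ and the candidate, since $\|H\|\le1$. By induction
over the cycle, there is a constant $C=C(c,m,L)$ such that all its data have
norm at most $C\|g_0\|$, and all its data and readings differ from their
error-free values by at most $C\delta\|g_0\|$.

We can therefore choose $\delta_0$ so that two statements hold for
$\delta\le\delta_0$. A candidate satisfying~(\ref{eq:good}) always passes the
test. In any cycle which passes the test, the true gradients satisfy
$\|g_K\|\le\rho_1^{K+1}\|g_0\|$. By the first statement, only finitely many
tests fail. By the second, and the bound $C\|g_0\|$ within cycles, the
$R$-factor is at most $\rho_1$.
\hfill$\Box$

\begin{corollary}\label{C2}
Fix $m<L$. Let $\delta_n\to0$ with $\ln(1/\delta_n)=o(n)$, and let the budgets
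$\M_n$ satisfy $\M_n/(n\ln(1/\delta_n))\to\infty$. Let $r_n$ be the infimum of
$r_{\delta_n}(\I)$ over all methods~(\ref{eq:method}) on $\R^n$ which satisfy
Assumption~\ref{A1} and have memory at most $\M_n$. Then
\[
 \lim_{n\to\infty}r_n=\rho^*\quad\Longleftrightarrow\quad\M_n=o(n^2).
\]
\end{corollary}

\emph{Proof: }
The heavy ball method is within the budget for large $n$, so Lemma~\ref{L1}
gives $\limsup r_n\le\rho^*$. If $\M_n=o(n^2)$, then~(\ref{eq:main2}) gives
$\liminf r_n\ge\rho^*$. Otherwise $\M_n\ge2cn^2$ along a subsequence, for some
$c>0$. The method of Theorem~\ref{T2} has memory at most $cn^2+o(n^2)$. Hence
$r_n\le\rho_1<\rho^*$ for all large $n$ in that subsequence.
\hfill$\Box$

\section{Conclusions}

The asymptotic optimality of the heavy ball method on quadratic functions
extends well beyond linear methods with fixed parameters. In finite precision
and large dimension, adaptation, scheduling and preconditioning within the
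class~(\ref{eq:method}) improve the worst-case $R$-factor by a vanishing amount
unless the memory is of order $n^2$. Any fixed positive multiple of $n^2$ bits
gives a definite improvement. The lower bound also applies to every class of
functions containing $\Q$.

Our results concern deterministic methods and worst-case errors of the
form~(\ref{eq:err}), rather than one particular rounding rule. We do not claim
that the exponent $1/3$ in~(\ref{eq:main2}) is optimal.

\section*{Appendix: Proof of Lemma~\ref{L2}}

We begin with an inequality for a standard normal vector $\xi\in\R^D$. If
$a=D-p-2>0$, then for $y\in\R^D$ and $\tau\ge0$, not both zero,
\begin{equation}\label{eq:heat}
 \E\|y+\sqrt\tau\,\xi\|^{-p}\le(\|y\|^2+a\tau)^{-p/2}.
\end{equation}
To see this, fix $\epsilon>0$ and, for $0\le t\le\tau$, put
\[
 Z_t=\|y+\sqrt t\,\xi\|^2+a(\tau-t)+\epsilon,\qquad
 \varphi(t)=\E Z_t^{-p/2}.
\]
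The function being averaged is smooth with bounded derivatives, so the heat
equation gives
\[
 \varphi'(t)=\frac p2\,\E\Big[Z_t^{-p/2-1}
 \Big(a-D+(p+2)\frac{\|y+\sqrt t\,\xi\|^2}{Z_t}\Big)\Big]\le0 .
\]
Thus $\varphi(\tau)\le\varphi(0)$, and~(\ref{eq:heat}) follows as
$\epsilon\downarrow0$.

We may assume that $u_1,\dots,u_T$ are orthonormal. Indeed, replace each query
with its normalized component orthogonal to the earlier ones, or with a
measurably chosen new orthogonal direction if that component vanishes. The
original products can be recovered from the new ones, and $d_i$ can only
decrease.

Let $\mathcal F_i$ be the $\sigma$-field generated by $Wu_1,\dots,Wu_i$, and
let $U_i=[u_1\ \cdots\ u_i]$. Choose an $\mathcal F_i$-measurable matrix $V_i$
such that $[U_i\ V_i]$ is orthogonal and, if $i<T$, the first column of $V_i$
is $u_{i+1}$. Define $\Pi_0=I$ and
\[
 \Pi_i=I-WU_i(U_i^TWU_i)^{-1}U_i^T,\qquad
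 W_i=V_i^T\Pi_iWV_i,\qquad b_i=V_i^T\Pi_ib .
\]
Thus $W_i$ and $b_i$ are the Schur complement and the right-hand side left
after eliminating the queried directions from the system $Wx=b$. The vector
$b_i$ is $\mathcal F_i$-measurable, and $\|b_0\|=\|b\|$.

The matrix $W^{-1/2}\Pi_iW^{1/2}$ is an orthogonal projector, so
$\|\Pi_i\|\le\sqrt{\operatorname{cond}W}$. Also, $\Pi_i(b+Wx)=\Pi_ib$ for $x$
in the range of $U_i$. Hence
\begin{equation}\label{eq:res}
 \|b_i\|\le d_i\sqrt{\operatorname{cond}W}.
\end{equation}

We claim that, conditionally on $\mathcal F_i$, the matrix $W_i$ is a standard
Wishart matrix of order $n-i$ with $\nu-i$ degrees of freedom; compare
with~\cite{BHSW}. For $i=0$ this follows from orthogonal invariance. Suppose it
holds for some $i<T$. By the partition theorem for Wishart
matrices~\cite[Theorem~3.2.10]{Muirhead},
\[
 W_i=\begin{bmatrix}\chi^2&\chi\xi^T\\ \chi\xi&\xi\xi^T+W'\end{bmatrix},
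\]
where $\chi>0$, $\xi$ and $W'$ are independent given $\mathcal F_i$. Here
$\chi^2$ is chi-squared with $\nu-i$ degrees of freedom, $\xi$ is standard
normal in $\R^{n-i-1}$, and $W'$ is standard Wishart of order $n-i-1$ with
$\nu-i-1$ degrees of freedom. The first term on the right of the identity
\[
 W=WU_i(U_i^TWU_i)^{-1}U_i^TW+V_iW_iV_i^T
\]
is $\mathcal F_i$-measurable. Therefore $\mathcal F_{i+1}$ is generated by
$\mathcal F_i$ and the first column of $W_i$, that is, by $\mathcal F_i$,
$\chi$ and $\xi$. Write $b_i=(b',b'')$ with $b'\in\R$. One more step of
Gaussian elimination gives
\[
 W_{i+1}=O^TW'O,\qquad b_{i+1}=O^T(b''-b'\xi/\chi),
\]
where the $\mathcal F_{i+1}$-measurable orthogonal matrix $O$ accounts for the
choice of $V_{i+1}$. The law of $W'$ is orthogonally invariant, which proves
the claim. The same formula shows that all $b_i$ are nonzero almost surely.

Now put $a=n-i-p-3>0$ and $\omega=(b')^2/\|b_i\|^2\in[0,1]$.
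Inequality~(\ref{eq:heat}) with $D=n-i-1$, followed by convexity of
$x\mapsto x^{-p/2}$, yields
\begin{align*}
 \E\big[\|b_{i+1}\|^{-p}\mid\mathcal F_i,\chi\big]
 &\le\|b_i\|^{-p}\big(1-\omega+\omega a/\chi^2\big)^{-p/2}\\
 &\le\|b_i\|^{-p}\big(1-\omega+\omega(\chi^2/a)^{p/2}\big).
\end{align*}
Since $p$ is even,
\[
 \E[\chi^p\mid\mathcal F_i]=\prod_{l=0}^{p/2-1}(\nu-i+2l)\le(\nu-i+p)^{p/2}.
\]
The ratio $(\nu-i+p)/(n-i-p-3)$ exceeds $1$ and increases with $i$, so it is at
most $\varrho^{-2}$. It follows that
\[
 \E\big[\|b_{i+1}\|^{-p}\mid\mathcal F_i\big]\le\varrho^{-p}\|b_i\|^{-p}.
\]
Iterating this inequality and using~(\ref{eq:res}) proves the lemma.
\hfill$\Box$

\end{document}
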